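# On a one-eigenvector proof of the function approximation error bound for risk-sensitive reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the operator norm bound of Karmakar and Bhatnagar on the function approximation error in risk-sensitive policy evaluation. Their proof pairs Perron-Frobenius eigenvectors of the exact and the approximating matrix. Ours iterates a single inequality, in the classical manner of Collatz and Wielandt, and needs no Perron-Frobenius theory for the approximating matrix.

## I. Introduction

Under the risk-sensitive criterion, a policy is judged by the exponential growth rate of the expected exponential of its accumulated cost. For a finite irreducible Markov chain this rate is $\ln\lambda$, where $\lambda$ is the Perron-Frobenius eigenvalue of a non-negative matrix $A$.

For large state spaces, Basu et al. [1] estimate this cost by a learning algorithm with linear function approximation. It produces $\ln\mu$, where $\mu$ is the Perron-Frobenius eigenvalue of a second non-negative matrix $B$, which may be reducible. The main theorem of Karmakar and Bhatnagar [2, Theorem IV.4] bounds the error $\ln(\lambda/\mu)$ in terms of $\|A-B\|$ and the left Perron-Frobenius eigenvector $x$ of $A$.

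Their proof also uses a non-negative eigenvector of $B$, which does not appear in the bound. In this note we prove the full theorem without it. The idea is that, if $\delta$ is the claimed bound on $\lambda-\mu$, then
$$\lambda x^T\le x^T(B+\delta I),$$
and this inequality can be iterated.

Section II fixes the notation, and Section III discusses the earlier arguments. Section IV contains the proof, followed by a two-sided version with the best constant. Section V returns to the learning algorithm, and Section VI concludes.

## II. Preliminaries and background

Inequalities between vectors or matrices are entrywise. We write $r(E)$ for the spectral radius of a square matrix $E=(e_{ij})$. For a non-negative matrix this is its Perron-Frobenius eigenvalue. As in [2], $\|E\|$ is the operator norm induced by $\|v\|=\sum_i|v_i|$, so that
$$\|E\|=\max_j\sum_i|e_{ij}|.$$

Throughout, $A=(a_{ij})$ and $B=(b_{ij})$ are non-negative $s\times s$ matrices with $\lambda=r(A)>0$ and $\mu=r(B)>0$. Only $A$ is assumed irreducible. The constant in the theorem is defined by
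$$\alpha(A^T)=\frac1{\min_jx_j},\qquad\text{where}\quad x^TA=\lambda x^T,\quad x_j>0,\quad \sum_jx_j=1 .$$
Thus $x$ comes with the statement. Beyond it, the proof uses one fact, which is immediate from the Jordan form and involves no positivity [3, Theorem 5.6.12]:

$(\star)$ *If every eigenvalue of a square matrix $N$ has modulus less than $1$, then $N^n\to0$.*

## III. Related work and what it requires

The bound in [1] comes from a spectral variation inequality for arbitrary matrices. It depends on $\|A-B\|^{1/s}$ and so loses its force as $s$ grows. The bound on $\lambda-\mu$ in [2] is linear in $\|A-B\|$. Its proof has four steps:

1. Obtain $x_B\ge0$ with $Bx_B=\mu x_B$ and $\|x_B\|=1$.
2. Derive the identity $(\lambda-\mu)\langle x,x_B\rangle=\langle x,(A-B)x_B\rangle$.
3. Bound the inner product on the left from below.
4. Bound the inner product on the right from above.

This is the simplest earlier proof known to us. To our recollection, the same pairing underlies the irreducible case of Meyer's proof of the continuity of the Perron root [4]. Il'yasov and Valeev [5] study perturbations of the Perron root by a variational method.

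Steps 2–4 are short. Step 1 is the Perron-Frobenius theorem for general non-negative matrices. Its standard proof approximates $B$ by positive matrices, applies Perron's theorem to each, and extracts a convergent subsequence of eigenvectors [3, Theorem 8.3.1]. The proof below uses $(\star)$ instead of this theorem. It also dispenses with the identity and makes one estimate instead of two.

The iteration we use is not new. It is the standard argument for the lower bound of Collatz [6] and Wielandt [7]: if $M\ge0$, $v$ is positive and $Mv\ge tv$, then $r(M)\ge t$ (see [3, Section 8.1]). We carry it out rather than quote it. A componentwise bound of this type also occurs in the proof of [2, Corollary 1], where it is deduced from the identity for irreducible $B$. Our contribution is only the observation that the iteration alone proves the theorem, and specialists in non-negative matrices may regard this as folklore.

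## IV. New proof of the error bound

### A. Bound involving the operator norm

**Theorem IV.1** ([2, Theorem IV.4]). *For $A$ and $B$ as in Section II,*
$$\ln\left(\frac\lambda\mu\right)\le\ln\left(1+\frac{\alpha(A^T)\,\|A-B\|}{\mu}\right).\tag{1}$$

*Proof.* Let $\delta=\alpha(A^T)\|A-B\|$. Since $0<x_i\le1\le\alpha(A^T)x_j$ for all $i,j$,
$$\lambda x_j-(x^TB)_j=\sum_ix_i(a_{ij}-b_{ij})\le\|A-B\|\le\delta x_j .$$
Hence the non-negative matrix $N=(B+\delta I)/\lambda$ satisfies
$$x^T\le x^TN\le x^TN^2\le\cdots,$$
so $N^n\not\to0$. By $(\star)$, some eigenvalue $\beta$ of $B$ satisfies $\lambda\le|\beta+\delta|\le\mu+\delta$, which gives (1). ∎

**Remark 1.** The assumption $\lambda>\mu$ made in [2] is not needed. The proof does not even use that $\mu$ is an eigenvalue of $B$, only that no eigenvalue has larger modulus.

**Remark 2.** The hypothesis $B\ge0$ enters once, when $x^T\le x^TN$ is multiplied by powers of $N$. It cannot be dropped. Take
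$$A=\begin{pmatrix}40&41\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}40&50\\-8&0\end{pmatrix}.$$
Then $\lambda=41$, $\alpha(A^T)=2$ and $\|A-B\|=9$. The characteristic polynomial of $B$ is $(z-20)^2$, so $\lambda-\mu=21>18$.

### B. Two-sided bound with the best constant

The results from here on are not needed for Theorem IV.1. Let
$$\kappa=\frac{\max_ix_i}{\min_jx_j}.$$
Then $\kappa\le\alpha(A^T)$, with strict inequality when $s\ge2$.

**Corollary 1.** *Suppose that $\delta\ge0$ satisfies*
$$\Big|\sum_ix_i(a_{ij}-b_{ij})\Big|\le\delta x_j\quad\text{for all } j.\tag{2}$$
*Then $|\lambda-\mu|\le\delta$. In particular,*
$$|\lambda-\mu|\le\kappa\|A-B\|.\tag{3}$$

*Proof.* By (2), $\lambda x^T\le x^T(B+\delta I)$, so the iteration above gives $\lambda\le\mu+\delta$.

Also by (2), $x^TB\le(\lambda+\delta)x^T$. Let $Bv=\beta v$ with $0\ne v\in\mathbb C^s$, and write $|v|$ for the vector of moduli. Then
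$$|\beta|\,x^T|v|\le x^TB|v|\le(\lambda+\delta)\,x^T|v| .$$
Since $x^T|v|>0$ and $\beta$ is an arbitrary eigenvalue, $\mu\le\lambda+\delta$.

Finally, the left side of (2) is at most $(\max_ix_i)\|A-B\|\le\kappa\|A-B\|x_j$, which gives (3). ∎

**Remark 3.** If the column sums of $A$ are equal, then $\kappa=1$, so the factor $s$ in [2, Corollary 2] can be omitted. The pairing argument also gives (3) if the factor $\max_ix_i$ is retained in step 4.

**Lemma IV.2.** *Let $s\ge2$. Every positive probability vector $x$ is the left Perron-Frobenius eigenvector of an irreducible $A\ge0$ for which (3) is an equality for some non-negative $B\ne A$.*

*Proof.* Choose $k\ne l$ with $x_k$ minimal and $x_l$ maximal. Define $Q$ as follows. In column $k$, put $q_{kk}=1-1/s$, $q_{lk}=1/s$ and zeros elsewhere. Let every entry of the other columns be $1/s$. Then $Q$ is irreducible and its columns sum to $1$.

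Obtain $Q'$ from $Q$ by replacing $q_{lk}$ with $0$. After moving index $k$ to the front, $Q'$ is block triangular, and both diagonal blocks have spectral radius $1-1/s$.

With $X=\operatorname{diag}(x)$, put $A=X^{-1}QX$ and $B=X^{-1}Q'X$. Then $x^TA=x^T$, $\lambda=1$ and $\mu=1-1/s$, while $\|A-B\|=x_k/(sx_l)=1/(s\kappa)$. ∎

**Remark 4.** The eigenvector $x_B$ is not concealed in $(\star)$, for the iteration works even when $x_B$ does not exist. Let $A$ and $B$ be non-negative matrices on a countable set that act boundedly on $\ell^1$. Suppose $x^TA=\lambda x^T$ with $\lambda>0$ and $0<\inf_i x_i\le\sup_i x_i<\infty$. By Gelfand's formula $r(N)=\lim_n\|N^n\|^{1/n}$, the condition $r(N)<1$ still implies $N^n\to0$. The same argument therefore gives
$$\lambda\le r(B)+\frac{\sup_ix_i}{\inf_ix_i}\,\|A-B\|.$$

For example, let $A$ be the transition matrix of simple random walk on $\mathbb Z$, with $x\equiv1$ and $B=A/2$. This $B$ has no eigenvector in $\ell^1$. Indeed, if $Bv=\beta v$, the Fourier transform of $v$ is continuous and vanishes wherever $\tfrac12\cos t\ne\beta$, so $v=0$.

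## V. Application in the setting of [1]

Let $p(j|i)$ be the transition probabilities of an irreducible aperiodic chain on $\{1,\dots,s\}$, and let $c(i,j)$ be the running cost. Let $D$ be the diagonal matrix of stationary probabilities. The feature matrix $\Phi$ has non-zero, non-negative, mutually orthogonal columns. The matrices of interest are
$$a_{ij}=e^{c(i,j)}p(j|i),\qquad B=\Pi A,\qquad \Pi=\Phi(\Phi^TD\Phi)^{-1}\Phi^TD .$$

The columns of $\Phi$ have disjoint supports. Hence $\Phi^TD\Phi$ is diagonal with positive diagonal entries, and $B\ge0$. Under the assumptions of [1] we have $\mu>0$, and Corollary 1 gives
$$\ln\left(\frac\lambda\mu\right)\le\ln\left(1+\frac{\kappa\,\|(I-\Pi)A\|}{\mu}\right).$$

The same corollary gives the condition for zero error in [2, Lemma VI.1], which is stated there for a single feature.

**Corollary 2.** *If $y=D^{-1}x$ lies in the column space of $\Phi$, then $\mu=\lambda$.*

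*Proof.* The matrix $D\Pi$ is symmetric and $\Pi y=y$. Therefore $x^T\Pi=y^TD\Pi=(D\Pi y)^T=x^T$. It follows that $x^T(A-B)=0$, so (2) holds with $\delta=0$. ∎

## VI. Conclusion

The error bound of [2] follows from one entrywise inequality and the decay of the powers of a matrix with spectral radius below $1$. The only eigenvector needed is the one that defines the constant. Since the iteration rests on preservation of order, it may also be useful for the nonlinear operators of the control problem, which we have not treated here.
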